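# Testing forecasts on noisy records

Claude

*Autonomous unpublished manuscript*

**Abstract.** A weather forecaster announces daily probabilities, and after $n$ days a test compares them with the weather record. Chang and Lyuu [5] give a polynomial-time test with vanishing error, together with one weather sequence on which every mixture of deterministic Turing-machine forecasters is rejected with probability tending to one. We determine how far this result extends when the record contains mistakes. The weather is fixed in advance, noise with a known computable law is added to it, and the forecaster and the test see only the sum. Over computable tests with vanishing error, the supremum of the limiting rejection probabilities that can be guaranteed equals the best probability of guessing infinitely many prefixes of the noise, with one guess of each length.

Suppose that day $t$ is misrecorded independently with probability $\theta\ln_3t/(t\ln t\ln_4t)$ for large $t$, where $\ln_k$ is the $k$-fold logarithm. If $\theta\le1$, the rejection result survives. If $\theta>1$, every such test is passed by some deterministic Turing machine with probability tending to one along an infinite set of durations, uniformly over all weather. For tests with error at most $\exp(-n^{1/2-o(1)})$, which include that of [5], and independent mistakes of probability $1/(t\ln t)$, the optimal limiting rejection probability is $e^{-\gamma}\ln2\approx0.389$.

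## 1 Introduction

A weather station now and then writes down the wrong weather. If a forecaster is judged against the station's record, can these mistakes help him to hide that he knows nothing?

Dawid [6] studies the calibration of forecasts, and Oakes [14] observes that every deterministic forecaster is miscalibrated on some sequence. Foster and Vohra [10] show that private randomization removes this obstacle. Sandroni [18] extends their conclusion to tests of known duration that pass the truth, that is, tests that are unlikely to reject the correct conditional probabilities. Vovk and Shafer [20], Olszewski and Sandroni [15] and Shmaya [19] obtain versions for an infinite duration.

Fortnow and Vohra [8] show that an ignorant forecaster may need great computational power. Chang and Lyuu [5] construct one efficient test and one weather sequence that defeat all deterministic Turing machines, whatever their running time, and all mixtures of them. Hu and Shmaya [11] defeat every computable randomized forecaster with a test whose error is a small constant. In these constructions nature controls the record exactly.

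We keep the weather adversarial and let the record be corrupted at random after the weather has been fixed. Three results follow for computable noise laws and computable tests with vanishing error.

First, we find the exact extent to which the theorem of Chang and Lyuu survives. It is given by a number $m(\nu)\in[0,1]$ attached to the noise law $\nu$. Against every test, some deterministic Turing machine holds its rejection probability to $m(\nu)+o(1)$ at infinitely many durations, on all weather sequences (Theorem 4). Polynomial-time tests come arbitrarily close to this bound, against all machines on a single sequence (Theorem 6). The noise may have arbitrary dependence between days.

Second, for independent mistakes we locate a sharp threshold at which $m(\nu)$ falls from one to zero (Theorem 9). At the threshold, the expected number of mistakes in $n$ days is only $(\ln\ln n)^{1+o(1)}$.

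Third, we treat tests whose error is as small as that in [5]. For independent mistakes of probability $c/(t\ln t)$, we compute the optimal rejection probability for every $c>0$ (Theorem 10).

Replacing private randomization by a random observation is the idea of purification, due to Dvoretzky, Wald and Wolfowitz [7]. Their theorem concerns atomless observations and finitely many states of nature. Here the absence of atoms is not enough, since the noise laws on both sides of our threshold are atomless. Noarov and Roth [13] derandomize multicalibrated predictors when contexts are drawn from a distribution that may have atoms. Kakade and Foster [12] and Foster and Hart [9] obtain deterministic forecasters by smoothing the calibration test, whereas we impose no continuity on the test. The covers that define $m(\nu)$ resemble those that define microscopic sets [1], whose translates are studied by Perkowska and Żeberski [16]. We know of no earlier determination of the recording noise that forecast tests can tolerate.

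Section 2 sets up the model. Sections 3 and 4 construct the forecasters and the tests, respectively. Section 5 treats independent mistakes, and Section 6 concludes.

## 2 Definitions

The state space is $S=\{0,\dots,K-1\}$, where $K\ge2$, with addition modulo $K$. Sequences are added coordinatewise. We write $x|t$ for the prefix of $x$ of length $t$ and $\lambda$ for the null sequence. A forecast is an element of $\Delta S$, the set of distributions over $S$.

A *deterministic forecaster* is a map $F:S^*\to\Delta S$, where $F(x)$ is the forecast for the period following $x$. It is a *Turing-machine forecaster* if it is total, rational-valued and computable. Let $P_F$ be the distribution on sequences whose conditional probabilities are given by $F$. A *mixture* of a countable family of deterministic forecasters draws one member at the outset, from an arbitrary distribution, and follows it forever.

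A *test* $T$ accepts or rejects each pair in $\bigcup_n S^n\times(\Delta S)^n$. It is *computable* if its verdict on rational forecasts is decidable. We say that $T$ rejects $F$ on $x\in S^n$ if it rejects $x$ together with $F(x|0),\dots,F(x|(n-1))$. Its *error* at duration $n$ is
$$\epsilon_n=\sup_F P_F\{x\in S^n: T\text{ rejects }F\text{ on }x\}.$$
Thus $T$ passes the truth with probability at least $1-\epsilon_n$.

Following [5], a period is *marked* if its outcome is the smallest of those with least forecast probability. When $F$ forecasts and the outcomes follow $P_F$, each period is marked with conditional probability at most $1/K$. The tests we construct read only the outcomes and the marks.

A *noise law* $\nu$ is the distribution of a random sequence $Z\in S^{\mathbb N}$. For $z\in S^t$, put $\nu(z)=\Pr[Z|t=z]$. A real-valued function, such as $z\mapsto\nu(z)$, is *computable* if a Turing machine approximates it to any requested precision.

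Nature fixes the weather $s\in S^{\mathbb N}$, and the *record* is $s+Z$. The forecaster and the test see only the record. Both may depend on $\nu$, and the forecaster may depend on the test. Define
$$r_n(T,F,s)=\Pr\big[T\text{ rejects }F\text{ on }(s+Z)|n\big].$$
For a mixture, this probability also covers the initial draw, which is independent of $Z$. An upper bound for all $s$ applies, by averaging, to random weather independent of $Z$.

A *guess sequence* is a sequence $g=(g_t)_{t\ge0}$ with $g_t\in S^t$. The guesses need not extend one another. Let
$$N_g(z)=|\{t\ge0: z|t=g_t\}|,\qquad m(\nu)=\sup_g\Pr[N_g(Z)=\infty].$$
Without noise, $m(\nu)=1$. If $\sum_t\max_{z\in S^t}\nu(z)<\infty$, then $m(\nu)=0$ by the Borel–Cantelli lemma.

## 3 Deterministic forecasters on noisy records

The result whose limits we study is the following. The error bound comes from the proof of Lemma 4 in [5].

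**Theorem 1.** ([5]) *There are a polynomial-time test $T$ and a sequence $s^*\in S^{\mathbb N}$ such that:*

1. *$\epsilon_n\le(\log n)K^{-\sqrt n}$ for all large $n$.*
2. *Without noise, $r_n(T,F,s^*)\to1$ for every mixture $F$ of Turing-machine forecasters.*

To pass a test, we first turn it into a bet. This step is standard in game-theoretic probability [20, 21], and we include the version that we need.

For $t\ge1$, let $Q_t=K(2^t+1)$, and let $G_t$ be the finite set of forecasts whose entries are positive multiples of $1/Q_t$. A *grid history* of length $t$ is a sequence $h=(f_1,x_1,\dots,f_t,x_t)$ with $f_i\in G_i$ and $x_i\in S$. A *capital process* is a function $D\ge1$ on grid histories such that $D(\lambda)\le2$ and
$$\sum_{a\in S}f(a)D(h,f,a)\le D(h)\tag{1}$$
whenever $h$ has length $t-1$ and $f\in G_t$. If a deterministic forecaster $F$ always forecasts from these grids, $D_F(x)$ denotes the value of $D$ at the history that $F$ generates on $x$.

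**Lemma 2.** *Let $T$ be a test with $\epsilon_n\to0$. There are a capital process $D$ and numbers $w_n$ such that:*

1. *$D(h)\ge1+w_n$ for every grid history $h$ of length $n\ge1$ that $T$ rejects.*
2. *$\limsup_n w_n=\infty$, and $w_n\ge1/\big(2n(n+1)(\epsilon_n+2^{-n})\big)$.*

*If $T$ is computable, so is $D$.*

*Proof.* For $h$ of length at least $n$, let $M_n(h)$ be $1$ if $T$ rejects the first $n$ periods of $h$, and $0$ otherwise. For $h$ of length $t<n$, define by backward induction
$$M_n(h)=\max_{f\in G_{t+1}}\sum_a f(a)M_n(h,f,a).$$
Then $M_n$ satisfies (1). The maximizing forecasts define a forecaster that is rejected with probability $M_n(\lambda)$ under its own distribution. Hence $M_n(\lambda)\le\epsilon_n$.

Put $\epsilon'_n=M_n(\lambda)+2^{-n}$. Let $n_0=0$, and let $n_k$ be the first $n>n_{k-1}$ with $\epsilon'_n\le4^{-k}$. Let $q_n=1/(2n(n+1))$, increased by $2^{-k-1}$ if $n=n_k$. Then $\sum_{n\ge1}q_n=1$. Define
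$$w_n=q_n/\epsilon'_n,\qquad D=1+\sum_{n\ge1}w_nM_n.$$
By (1), $w_nM_n(h)\le Q_1\cdots Q_t\,q_n$ for $h$ of length $t$. So the series converges, and $D$ is a capital process. The same bound makes $D$ computable when $T$ is. Both items follow from the construction, since $w_{n_k}\ge2^{k-1}$. $\square$

A deterministic forecaster cannot in general keep $D$ small on every record. The next lemma shows that he can control an average of $\ln D$ over the noise, for all weather sequences at once.

**Lemma 3.** *Let $D$ be a capital process. Let $\rho:S^*\to[0,1]$ satisfy $\sum_a\rho(za)\le\rho(z)$ for all $z$, and suppose that $\mu_t=\max_{z\in S^t}\rho(z)$ is positive for all $t$. There is a deterministic forecaster $F$, forecasting from the grids, such that for all $n$ and all $s\in S^n$,*
$$\sum_{z\in S^n}\rho(z)\ln D_F(s+z)\le3+\ln K\sum_{t<n}\mu_t.\tag{2}$$
*If $D$ and $\rho$ are computable, $F$ can be taken to be a Turing-machine forecaster.*

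*Proof.* We start with the randomized step of Vovk and Shafer [20]. Let $p\in\Delta S$. The positive integers $\lfloor2^tKp(a)\rfloor+1$ sum to at most $Q_t$. Increasing them until they sum to $Q_t$, and dividing by $Q_t$, gives $f\in G_t$ with $p(a)\le(1+2^{-t})f(a)$ for all $a$. For $h$ of length $t-1$, (1) now gives
$$\sum_ap(a)D(h,f,a)\le(1+2^{-t})D(h).$$
By the minimax theorem for finite games, there is a distribution $\pi_h$ on $G_t$ with
$$\mathbb E_{f\sim\pi_h}D(h,f,a)\le(1+2^{-t})D(h)\quad\text{for every }a\in S.\tag{3}$$

We remove the randomness with an exponential potential, in the manner of pessimistic estimators [17] and of exponential weights with a varying learning rate [4]. Write $U_n(s)$ for the left side of (2), and put
$$\Psi_t=\mu_t\ln\sum_{s\in S^t}\exp\big(U_t(s)/\mu_t\big).$$
Then $\max_sU_t(s)\le\Psi_t$ and $\Psi_0\le\ln2$.

Suppose that $F$ has been defined on all records shorter than $t$. Each $x\in S^t$ then determines a grid history $h(x)$. Draw $F(x)$ from $\pi_{h(x)}$, independently for different $x\in S^t$. Put $\delta=2^{-t-1}$ and
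$$W_x(a)=\frac{D_F(xa)}{(1+\delta)D_F(x)}.$$
By (3), $\mathbb EW_x(a)\le1$.

Fix $s\in S^t$ and $b\in S$. We have $\ln D\ge0$ and $\sum_a\rho(za)\le\rho(z)$, and the total weight at each length is at most one. Therefore
$$U_{t+1}(sb)\le U_t(s)+\delta+\sum_{z\in S^t}\sum_{a\in S}\rho(za)\ln W_{s+z}(b+a).\tag{4}$$
For each $z$, the numbers $p_a=\rho(za)/\mu_t$ sum to at most one. The weighted inequality of arithmetic and geometric means gives
$$\mathbb E\prod_aW_{s+z}(b+a)^{p_a}\le1-\sum_ap_a+\sum_ap_a\,\mathbb EW_{s+z}(b+a)\le1.$$
Different $z$ give different records $s+z$, so these products are independent. Divide (4) by $\mu_t$, exponentiate, take expectations, and sum over $s$ and $b$:
$$\mathbb E\sum_{s,b}\exp\big(U_{t+1}(sb)/\mu_t\big)\le K\exp\big((\Psi_t+\delta)/\mu_t\big).$$
Some realization of the forecasts satisfies this bound.

We have $\mu_{t+1}\le\mu_t$. The expression $\mu\ln\sum_i e^{u_i/\mu}$ is nondecreasing in $\mu\in(0,1]$, because it is the logarithm of the $\ell_{1/\mu}$ norm of $(e^{u_i})_i$. Our realization thus has $\Psi_{t+1}\le\Psi_t+\delta+\mu_t\ln K$. In particular, we can define $F$ on $S^t$ so that
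$$\Psi_{t+1}<\Psi_t+2^{-t}+\mu_t\ln K.\tag{5}$$
Summing (5) proves (2).

There are finitely many ways to define $F$ on $S^t$. If $D$ and $\rho$ are computable, (5) is a strict inequality between computable reals. A machine finds a valid choice by approximating all candidates in parallel. $\square$

**Theorem 4.** *Let $\nu$ be a noise law and $T$ a test with $\epsilon_n\to0$. There is a deterministic forecaster $F$ such that:*

1. *$\liminf_n\sup_s r_n(T,F,s)\le m(\nu)$.*
2. *If $\epsilon_n=o(n^{-2})$, then $\limsup_n\sup_s r_n(T,F,s)\le m(\nu)$.*

*If $\nu$ and $T$ are computable, $F$ can be taken to be a Turing-machine forecaster.*

*Proof.* We define weights $\rho$ and guesses $g$ together. Given $g_0,\dots,g_{t-1}$, put
$$\rho(z)=\nu(z)\,2^{-|\{u<t\,:\,z|u=g_u\}|}\qquad(z\in S^t).$$
Let $\mu_t>0$ be the largest of these weights, and choose $g_t$ with $\rho(g_t)>\mu_t/2$. This can be done computably if $\nu$ is computable.

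The sum $\sum_a\rho(za)$ equals $\rho(z)$ for $z\ne g_t$, and $\rho(z)/2$ for $z=g_t$. So the total weight, which starts at one, drops by more than $\mu_t/4$ between lengths $t$ and $t+1$. It follows that $\sum_t\mu_t\le4$.

Take $D$ and $w_n$ from Lemma 2, and $F$ from Lemma 3. For all $s$ and $n$,
$$\mathbb E\Big[2^{-N_g(Z)}\ln D_F\big((s+Z)|n\big)\Big]\le3+4\ln K,$$
where $2^{-\infty}=0$. Rejection at duration $n$ forces $D_F\ge1+w_n$. Hence, for every $k$,
$$\sup_sr_n(T,F,s)\le\Pr[N_g(Z)>k]+\frac{2^k(3+4\ln K)}{\ln(1+w_n)}.$$
Let $n\to\infty$ along a subsequence on which $w_n\to\infty$, and then let $k\to\infty$. The bound tends to $\Pr[N_g(Z)=\infty]\le m(\nu)$, which proves item 1. Under the hypothesis of item 2, Lemma 2 gives $w_n\to\infty$ along all durations. $\square$

## 4 Tests that tolerate noise

Let $y$ be a possible noise prefix of length at least $t$. Nature *aims at $(F,y)$* in period $t$ if it chooses $s_t$ so that $s_t+y_t$ is the smallest of the least likely outcomes under $F((s+y)|(t-1))$. If $F$ is the forecaster and $Z|t=y|t$, then period $t$ is marked.

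To match Theorem 4, nature must profit from correct guesses however rarely they occur. The test must therefore recognize a correct guess before the aimed periods begin, although it sees neither $s$ nor $Z$. We arrange this by placing random linear checksums [3] in the weather.

Fix $L\ge1$ and put $\ell_j=(L+1)j(j+1)/2$. *Block $j$* consists of periods $\ell_{j-1}+1,\dots,\ell_j$. Its first $j$ periods are *check periods*. The remaining periods form $j$ consecutive *slots* of length $L$.

A *design* consists of a finite range of consecutive blocks and the following data for each block $j$ in the range:

- a $j\times\ell_{j-1}$ matrix $H_j$ over the integers modulo $K$;
- a set of *active* slots;
- a *target* $y\in S^{\ell_j}$ for each active slot.

Define the additive map
$$\operatorname{syn}_j(x)=(x_{\ell_{j-1}+1},\dots,x_{\ell_{j-1}+j})-H_j\,(x|\ell_{j-1}).$$
Consider an active slot in block $j$ with target $y$. A sequence $z$ *triggers* it if $\operatorname{syn}_j(z)=\operatorname{syn}_j(y)$, and *hits* it if $z|\ell_j=y$. A slot that is hit is also triggered. The design *catches* $z$ if $z$ triggers some slot and hits the earliest slot that it triggers.

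**Lemma 5.** *For every noise law $\nu$, all $L,n_0\ge1$ and every $\delta\in(0,1]$, there is a design with slot length $L$ whose blocks lie after period $n_0$ and which catches $Z$ with probability greater than $m(\nu)-\delta$.*

*Proof.* Choose $g$ with $\Pr[N_g(Z)=\infty]>m(\nu)-\delta/2$. Put $v_j=j\ell_j$, and note that
$$v_{j+1}/v_j=(j+1)(j+2)/j^2\le1+5/j.\tag{6}$$
Choose $\Lambda>0$, then $j_0\ge2$ with $\ell_{j_0-1}\ge n_0$, and then $\kappa\in(0,1)$, so that each of the numbers
$$e^{-\Lambda},\qquad 5\Lambda/j_0,\qquad\sum_{j\ge j_0}j2^{-j},\qquad\kappa v_{j_0}\tag{7}$$
is less than $\delta/8$.

We first build a random design on all blocks $j\ge j_0$, making all choices independently. The matrices are uniform, and each slot is active with probability $\kappa$. For a slot in block $j$, draw $t\ge\ell_j$ with probability $\ell_j/(t(t+1))$ and use the target $g_t|\ell_j$.

Fix $z$ with $N_g(z)=\infty$. For $j\ge1$, let
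$$\sigma_j=\sum_{t\ge\ell_j:\ g_t|\ell_j=z|\ell_j}\frac1{t(t+1)}.$$
These numbers are nonincreasing and at most one. A given slot in block $j$ is active and hit with probability $\kappa\ell_j\sigma_j$. The expected number of hits in that block is therefore $\kappa v_j\sigma_j$. Moreover,
$$\sum_{j\ge j_0}v_j\sigma_j\ \ge\sum_{t\ge1:\ z|t=g_t}\frac1{t(t+1)}\sum_{j\ge j_0:\ \ell_j\le t}v_j=\infty,$$
because the inner sum is of order $t^2$ for large $t$. Let $J$ be least with $\kappa\sum_{j=j_0}^Jv_j\sigma_j\ge\Lambda$. The design catches $z$ unless one of the following occurs in blocks $j_0,\dots,J$.

**Case 1.** No slot is hit. By independence, this has probability at most $e^{-\Lambda}$.

**Case 2.** In some block $j$, an active slot has a target that agrees with $z$ through period $\ell_{j-1}$ but not through period $\ell_j$. For one slot, this has probability at most $\kappa\ell_j(\sigma_{j-1}-\sigma_j)$. Summation by parts, (6) and the minimality of $J$ bound the total by
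$$\kappa\sum_{j=j_0}^Jv_j(\sigma_{j-1}-\sigma_j)\le\kappa v_{j_0}+\kappa\sum_{j=j_0}^{J-1}(v_{j+1}-v_j)\sigma_j\le\kappa v_{j_0}+\frac{5\Lambda}{j_0}.$$

**Case 3.** In some block $j$, a triggered slot has a target that differs from $z$ within the first $\ell_{j-1}$ periods. Given such a target $y$, each row of $H_j$ maps $(z-y)|\ell_{j-1}$ to a uniform element of a nontrivial subgroup of $S$. The rows are independent, so the slot is triggered with probability at most $2^{-j}$. The total is at most $\sum_{j\ge j_0}j2^{-j}$.

By (7), $z$ is caught with probability greater than $1-\delta/2$. Averaging over $z$ shows that some realization of the infinite design catches $Z$ with probability greater than $m(\nu)-\delta$. Each catch is completed in a finite block, so a long enough finite truncation has the same property. $\square$

**Theorem 6.** *Let $\nu$ be a noise law and $0\le\beta\le m(\nu)$. There is a test $T$ such that:*

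1. *$\epsilon_n\to0$.*
2. *For every countable family of deterministic forecasters, there is $s^*\in S^{\mathbb N}$ such that $\liminf_n r_n(T,F,s^*)\ge\beta$ for every mixture $F$ of the family.*

*If $\nu$ is computable and $\beta$ is rational, $T$ can be taken to run in polynomial time.*

*Proof.* The test is built from designs $\mathcal D_1,\mathcal D_2,\dots$ supplied by Lemma 5. The design $\mathcal D_k$ has slot length $k$, begins after $\mathcal D_{k-1}$ ends, and catches $Z$ with probability greater than $\beta-1/k$. Say that a design *fires* if the record triggers one of its slots and every period of the earliest triggered slot is marked.

Choose a nondecreasing $k(n)\to\infty$ such that the first $k(n)$ designs end by period $n$. At duration $n$, the test rejects if $\mathcal D_k$ fires for some $k$ with $k(n)/2<k\le k(n)$.

Suppose that $\nu$ is computable and $\beta$ is rational. The catching probability of a design is a finite sum of values of $\nu$, so suitable designs can be found successively by a dovetailed search. Let $k(n)$ count the designs that the search writes down within $n$ steps and that end by period $n$. The test then runs in polynomial time.

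For item 1, observe that the record preceding a slot determines whether it is the earliest triggered slot of its design. Under the truth, $\mathcal D_k$ therefore fires with probability at most $K^{-k}$. Hence $\epsilon_n\le2K^{-k(n)/2}$.

For item 2, list the family as $F_1,F_2,\dots$ and define $s^*$ period by period. In the check periods of each block of each design, choose the values that make $\operatorname{syn}_j(s^*)=0$. If $k$ is an odd multiple of $2^{i-1}$, aim at $(F_i,y)$ throughout each active slot of $\mathcal D_k$, where $y$ is the target of the slot. In all other periods put $s^*_t=0$.

By additivity, $\operatorname{syn}_j(s^*+Z)=\operatorname{syn}_j(Z)$, so the record triggers the same slots as the noise. Consequently, if $k$ is an odd multiple of $2^{i-1}$ and $\mathcal D_k$ catches $Z$, then $\mathcal D_k$ fires against $F_i$. For large $n$, the interval $(k(n)/2,k(n)]$ contains such a $k$. Thus
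$$r_n(T,F_i,s^*)\ge\beta-2/k(n).$$
Fatou's lemma extends the conclusion to mixtures. $\square$

Theorems 4 and 6 together give the exact value.

**Corollary 7.** *For every computable noise law $\nu$,*
$$\sup_T\ \sup_{s^*}\ \inf_F\ \liminf_n\ r_n(T,F,s^*)=m(\nu),$$
*where $T$ ranges over polynomial-time tests with $\epsilon_n\to0$ and $F$ over mixtures of Turing-machine forecasters. The value is unchanged if all computable tests with $\epsilon_n\to0$ are allowed, or if $s^*$ may depend on $F$. The suprema are attained when $m(\nu)=1$.*

The error in Theorem 6 may vanish very slowly. For errors as small as that in Theorem 1, a different quantity governs the answer. For a sequence $z$ of length at least $n$, put
$$R_n(z)=\max_{0\le t\le n}(t+1)\,\nu(z|t)\ \ge1.$$

**Theorem 8.** *Let $\nu$ be a noise law and let $\alpha\in(0,1)$ be rational.*

1. *There is a polynomial-time test $T_\alpha$, independent of $\nu$, with $\epsilon_n\le nK^{-n^\alpha}$ and the following property. For every countable family of deterministic forecasters there is $s^*$ such that, for every mixture $F$ of the family and every $\delta>0$,*
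$$r_n(T_\alpha,F,s^*)\ge\Pr[R_n(Z)\ge n^{\alpha+\delta}]-o(1).$$
2. *For every test $T$ with $\epsilon_n\le\exp(-n^{\alpha-o(1)})$ there is a deterministic forecaster $F$ such that, for every $\delta>0$,*
$$\sup_sr_n(T,F,s)\le\Pr[R_n(Z)\ge n^{\alpha-\delta}]+o(1).$$
*If $\nu$ and $T$ are computable, $F$ can be taken to be a Turing-machine forecaster.*

*Proof.* The test $T_\alpha$ rejects if some $\lceil n^\alpha\rceil$ consecutive periods are all marked. A union bound gives the stated error.

List the family as $F_1,F_2,\dots$. For each $i\ge1$, reserve disjoint intervals within $(2^{i-1},2^i]$, one for each pair $(k,y)$ with $k\le i$ and $y\in S^{2^i}$. The interval of $(k,y)$ has $\lfloor2^{i-1}\nu(y)/i\rfloor$ periods. These lengths sum to at most $2^{i-1}$, so the intervals fit. Let $s^*$ aim at $(F_k,y)$ in the interval of $(k,y)$, and let it be $0$ in unreserved periods.

Fix $k$. Suppose that $R_n(Z)\ge n^{\alpha+\delta}$, with the maximum attained at $t$. Then $t+1\ge n^{\alpha+\delta}$, so for large $n$ we have $2^i\le t<2^{i+1}$ with $k\le i\le\log_2n$. Also
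$$\nu(Z|2^i)\ge\nu(Z|t)\ge n^{\alpha+\delta}/2^{i+1}.$$
Against $F_k$, the interval of $(k,Z|2^i)$ is entirely marked. Its length is at least $\lfloor n^{\alpha+\delta}/(4\log_2n)\rfloor$, which exceeds $\lceil n^\alpha\rceil$ for large $n$. The required size of $n$ does not depend on $Z$. Item 1 follows, since a mixture puts all but an arbitrarily small probability on finitely many $F_k$.

For item 2, put
$$\rho(z)=\frac{\nu(z)}{R_t(z)\ln^2(t+3)}\qquad(z\in S^t).$$
The denominator exceeds one and does not decrease when $z$ is extended, so Lemma 3 applies. We have $\mu_t\le1/((t+1)\ln^2(t+3))$, which is summable. Lemmas 2 and 3 therefore give a forecaster $F$ and a constant $C$ with
$$\sup_sr_n(T,F,s)\le\Pr[R_n(Z)\ge n^{\alpha-\delta}]+\frac{Cn^{\alpha-\delta}\ln^2(n+3)}{\ln(1+w_n)}.$$
By Lemma 2, $\ln(1+w_n)\ge n^{\alpha-o(1)}$, so the last term tends to zero. $\square$

## 5 Independent mistakes

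In this section the $Z_t$ are independent. A *mistake* occurs in period $t$ with probability $\eta_t\le1/2$, in which case $Z_t$ is uniform on $S\setminus\{0\}$. Otherwise $Z_t=0$. Put
$$X_t=\sum_{\tau\le t:\ Z_\tau\ne0}\ln\tau.$$

A mistake in period $\tau$ contributes $\ln((K-1)/\eta_\tau)$ to $-\ln\nu(Z|t)$, and any other period contributes at most $2\eta_\tau$. All rates considered below satisfy $\ln(1/\eta_t)=(1+o(1))\ln t$ and $\sum_{\tau\le t}\eta_\tau=o(\ln t)$. Hence for each $\xi>0$ there is a constant $C_\xi$ such that, almost surely, for all $t\ge1$,
$$\big|-\ln\nu(Z|t)-X_t\big|\le\xi X_t+\xi\ln t+C_\xi.\tag{8}$$

**Theorem 9.** *Let $\theta>0$, and let mistakes be independent with*
$$\eta_t=\frac{\theta\,\ln_3t}{t\,\ln t\,\ln_4t}$$
*for all large $t$, where $\ln_k$ is the $k$-fold logarithm.*

1. *If $\theta>1$, then $m(\nu)=0$.*
2. *If $\theta\le1$, then $m(\nu)=1$.*

*Proof.* Put $t(v)=\lfloor\exp(e^v)\rfloor$ and $\psi(v)=\ln v/\ln_2v$. Then $\eta_t=\theta\psi(\ln_2t)/(t\ln t)$ for large $t$. The function $\psi$ is eventually increasing, and $\psi'(v)=O(1/v)$. Comparison with an integral gives, uniformly for $0\le d\le\ln v$ as $v\to\infty$,
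$$\sum_{t(v-d)<\tau\le t(v)}\eta_\tau=\theta\int_{v-d}^v\psi(u)\,du+o(1)=\theta\psi(v)d+o(1).\tag{9}$$
We also use the identity
$$\psi(v)\ln\psi(v)=\ln v-\psi(v)\ln_3v.\tag{10}$$

For item 1, fix $b\in(1/\theta,1)$. Write $\psi=\psi(v)$ and take $d=b\ln\psi$. Every $\tau$ in the range of (9) satisfies $\psi e^{-v}\ln\tau\ge\psi^{1-b}$. Markov's inequality and independence, followed by (9) and (10), give
$$\begin{aligned}\Pr[X_{t(v)}\le9e^v]&\le e^{9\psi}\,\mathbb E\exp(-\psi e^{-v}X_{t(v)})\\&\le\exp\Big(9\psi-\big(1-e^{-\psi^{1-b}}\big)\big(\theta b\,\psi\ln\psi+o(1)\big)\Big)=v^{-\theta b+o(1)}.\end{aligned}$$
This is summable over integers $v$. Almost surely, then, $X_{t(v)}>9e^v$ for all large integers $v$. For $t(v)\le t<t(v+1)$, this implies $X_t>3\ln t$. By (8) with $\xi=1/5$, almost surely $\nu(Z|t)\le t^{-2}$ for all large $t$.

For any guess sequence $g$, the events $\{Z|t=g_t\text{ and }\nu(g_t)\le t^{-2}\}$ have summable probabilities. Hence $N_g(Z)<\infty$ almost surely, which proves item 1.

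For item 2, note first that for large $v$,
$$\mathbb EX_{t(v)}=\sum_{\tau\le t(v)}\eta_\tau\ln\tau\le2\psi(v)e^v.\tag{11}$$
Let $v_i=i\ln^2i$ and $d_i=\ln(32\psi(v_i))$. For large $i$ we have $v_i-v_{i-1}\ge\ln^2i>d_i$. Let $E_i$ be the event that both of the following hold:

- no mistake occurs in $(t(v_i-d_i),t(v_i)]$;
- $X_{t(v_i-d_i)}-X_{t(v_{i-1})}\le e^{v_i}/8$.

By (10), $\theta\psi(v_i)d_i\le\ln v_i-\psi(v_i)$ for large $i$. Since $\sum\eta_\tau^2<\infty$, (9) shows that the first condition has probability at least $e^{\psi(v_i)}/(2v_i)$, which is at least $1/i$ for large $i$. By (11), $\mathbb EX_{t(v_i-d_i)}\le e^{v_i}/16$, so the second condition has probability at least $1/2$.

The two conditions concern disjoint sets of periods, and so do different events $E_i$. Thus the $E_i$ are independent and $\sum_i\Pr[E_i]=\infty$. Almost surely, infinitely many of them occur. Furthermore, (11) gives
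$$\Pr[X_{t(v_{i-1})}>e^{v_i}/8]\le16\psi(v_i)e^{-\ln^2i},$$
which is summable. So almost surely $X_{t(v_i)}\le e^{v_i}/4$ for infinitely many $i$. By (8) with $\xi=1/10$, almost surely
$$\nu(Z|t)\ge t^{-1/2}\quad\text{for infinitely many }t.\tag{12}$$

It remains to choose the guesses. For $k\ge3$, at most $2^{(k+1)/2}\le2^{k-1}$ strings $y\in S^{2^k}$ have $\nu(y)\ge2^{-(k+1)/2}$. Give each such $y$ its own period $u\in(2^{k-1},2^k]$, and set $g_u=y|u$. Choose the other guesses arbitrarily. If $2^k\le t<2^{k+1}$ and $\nu(Z|t)\ge t^{-1/2}$, then $Z|2^k$ is one of these strings. By (12), $N_g(Z)=\infty$ almost surely. $\square$

For computable rates of this form, Corollary 7 shows that the rejection result of [5] survives exactly when $\theta\le1$. The expected number of mistakes in $n$ periods is asymptotic to $\theta\ln_2n\,\ln_3n/\ln_4n$.

The proof of item 2 uses only (8) and an upper bound on $\eta_t$. It therefore also gives $m(\nu)=1$ when $\eta_t=c/(t\ln t)$ for large $t$. At these rates, a test with slowly vanishing error can reject with probability tending to one. A test with the error of Theorem 1 cannot, and we can compute the best that it can do. With $\gamma$ denoting Euler's constant, put
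$$V(c)=\frac{e^{-\gamma c}}{\Gamma(c)}\int_0^1\frac{x^{c-1}}{(1+x)^c}\,dx.$$
In particular, $V(1)=e^{-\gamma}\ln2$.

**Theorem 10.** *Let $c>0$, and let mistakes be independent with $\eta_t=c/(t\ln t)$ for all large $t$.*

1. *For every countable family of deterministic forecasters there is $s^*$ such that $\liminf_nr_n(T_{1/2},F,s^*)\ge V(c)$ for every mixture $F$ of the family.*
2. *For every test $T$ with $\epsilon_n\le\exp(-n^{1/2-o(1)})$ there is a deterministic forecaster $F$ with $\limsup_n\sup_sr_n(T,F,s)\le V(c)$. If $\nu$ and $T$ are computable, $F$ can be taken to be a Turing-machine forecaster.*

*Proof.* Let
$$Y_n=\max_{1\le t\le n}\frac{\ln t-X_t}{\ln n}.$$
Since $\mathbb EX_n=O(\ln n)$, (8) implies that $\ln R_n(Z)/\ln n-Y_n\to0$ in probability. In view of Theorem 8, we need the distribution of $Y_n$ near $1/2$.

For $p\ge0$, independence and the substitution $u=\ln\tau/\ln t$ give
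$$\mathbb Ee^{-pX_t/\ln t}=\prod_{\tau\le t}\Big(1-\eta_\tau\big(1-e^{-p\ln\tau/\ln t}\big)\Big)\longrightarrow\exp\Big(-c\int_0^1\frac{1-e^{-pu}}u\,du\Big).$$
The limit is the Laplace transform of a generalized Dickman variable $B$. This variable has a density on $(0,\infty)$, equal to $e^{-\gamma c}x^{c-1}/\Gamma(c)$ for $0<x\le1$ [2, Chapter 4]. Thus $X_t/\ln t$ converges in distribution to $B$.

Fix $\alpha\in(0,1)$ and put
$$t_0=\lceil n^\alpha\rceil,\qquad B_n=\frac{X_{t_0}}{\alpha\ln n},\qquad t_1=\lceil n^{\alpha(1+B_n)}\rceil.$$
Then $B_n$ converges in distribution to $B$. Let $A_n$ be the event that $t_1\le n$ and no mistake occurs in $(t_0,t_1]$. Given $Z|t_0$, the probability of no mistake in that interval is
$$\prod_{t_0<\tau\le t_1}(1-\eta_\tau)=(1+o(1))\Big(\frac{\ln t_0}{\ln t_1}\Big)^c=(1+B_n)^{-c}+o(1),$$
uniformly in $Z|t_0$. Hence $\Pr[A_n]$ converges to
$$\varphi(\alpha)=\mathbb E\big[(1+B)^{-c}\,\mathbf 1\{B\le1/\alpha-1\}\big].$$

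On $A_n$ we have $X_{t_1}=X_{t_0}$, and so $Y_n\ge\alpha$. Conversely, suppose that $\ln t-X_t\ge\alpha\ln n$ for some $t\le n$. Then $t\ge t_0$, hence $X_t\ge X_{t_0}$, and hence $t\ge t_1$. If $A_n$ fails, a mistake occurs in $(t_0,t]$. In that case $X_t\ge\alpha(B_n+1)\ln n$, which forces $B_n\le1/\alpha-2$. Therefore
$$\varphi(\alpha)\le\liminf_n\Pr[Y_n\ge\alpha]\le\limsup_n\Pr[Y_n\ge\alpha]\le\varphi(\alpha)+\Pr[B\le1/\alpha-2].$$

Since $B$ is positive and has a density, both outer terms tend to $\varphi(1/2)=V(c)$ as $\alpha\to1/2$. Apply Theorem 8 with exponent $1/2$, and let $\delta\to0$ after $n\to\infty$. This proves both items. $\square$

## 6 Conclusion

We have determined how much recording noise is compatible with rejecting all deterministic Turing-machine forecasters on one weather sequence. For computable noise and computable tests with vanishing error, the optimal rejection probability is $m(\nu)$. Slightly more than $\ln\ln n$ independent mistakes in $n$ periods can bring it from one to zero.

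Our forecasters know the test and the noise law, and they rely on the weather being independent of the noise. They find their forecasts by exhaustive search, so we make no claim about their efficiency. It remains to be seen how much more noise is needed when its law is only approximately known.
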